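# Length Generalization for Hybrid Generative/Discriminative Classifiers: A Square-Root Law for Exchangeable Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive Bayes overcounts the evidence in dependent words. Hybrid classifiers correct it with a few discriminative weights and a length normalization chosen by hand. We ask over what range of lengths the data themselves determine the best correction. We assume that the words of a document are independent draws from a hidden distribution, whose joint law with the label is arbitrary and does not depend on the length. Training documents have $k$ words, test documents have $n\ge k$ words, and classifiers are linear in $d$ word features fixed in advance. For any fixed accuracy, we show that $e^{O(n/k)}\,d\log n$ examples suffice to learn the best classifier and the best accuracy/coverage tradeoff at length $n$, provided that $k$ is at least a constant multiple of $\sqrt n$. The bound does not involve the vocabulary size, the size of the weights, a margin, or a number of topics. Conversely, $e^{\Omega(n/k)}d$ examples are necessary in the worst case, and no number suffices when $k$ is below a smaller constant multiple of $\sqrt n$. For nonlinear classifiers, extrapolating by even one word can be impossible.

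## 1 Introduction

A long document usually contains less evidence about its label than naive Bayes assumes, because its words are dependent. Raina, Shen, Ng and McCallum [1] responded with a hybrid model. They divide each naive Bayes log-likelihood ratio by the length of the text that produced it, and multiply it by a weight that is trained discriminatively. They interpret the weight as an effective number of independent words. In their experiments on calibration, the division by length was what improved the accuracy/coverage curves.

Naive Bayes lets evidence grow in proportion to length, and the normalized hybrid does not let it grow at all. Neither choice need be right for a given corpus, so one would like to learn the dependence on length. The sample complexity bound of [1] does not address this, since it fixes the normalization and tests on the training distribution. At lengths that occur in training the problem is easy, because longer documents can be truncated. The difficulty is with documents longer than any that have been labeled.

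This paper determines, up to constant factors, how far one can go. We work with exchangeable words, the assumption that underlies bag-of-words topic models [2], and with arbitrary linear scores. Fix the accuracy, and suppose that $k$ and $m$ are large and that $m\ge(d\log k)^2$. Then $m$ labeled documents of length $k$ suffice to learn the best classifier on $d$ given features at all lengths up to order

$$k\cdot\min\{k,\ \log m\}, \tag{1}$$

and in the worst case no further.

Behind this is a fact about sums that may be of independent interest. For an infinite exchangeable sequence of real random variables, the joint law of the first $O(\sqrt n)$ terms determines the distribution function of the sum of the first $n$ terms, uniformly and to any fixed accuracy. No moment or smoothness condition is needed.

Square-root phenomena were known for vocabularies of two words (see Section 6). There they hold for every classifier. Over a large vocabulary they fail for general classifiers, so a vocabulary-free proof has to use linearity. Ours rests on an exact formula for averages with random exponential weights.

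## 2 The Model

Let $\mathcal W$ be a finite vocabulary. A pair $(Y,\pi)$, consisting of a label in $\{0,1\}$ and a distribution on $\mathcal W$, is drawn from an unknown law $\mathcal D$. Given this pair, the words $X_1,X_2,\ldots$ are drawn independently from $\pi$. A document of length $n$ consists of the first $n$ words, and $\pi$ is never observed. As in the multinomial model of [1], length is independent of content and label.

We place no restriction on $\mathcal D$. By de Finetti's theorem, this is the same as assuming that the infinite word sequence is exchangeable given the label. Naive Bayes is the case in which $\pi$ is a function of $Y$. Topic mixtures and Pólya-urn models of repeated words are other cases.

Fix a feature map $g:\mathcal W\to\mathbb R^d$. For $\theta\in\mathbb R^d$, the score of a document is

$$s_\theta(X_1,\ldots,X_n)=\frac1n\sum_{i=1}^n\theta^Tg(X_i).$$

A *linear classifier* predicts 1 when $s_\theta>t$. We allow $\theta$ and $t$ to depend on $n$ in any way, so the factor $1/n$ is only a convention. Three cases are of particular interest.

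- **One region.** Take $d=1$ and $g(w)=\log\big(\hat P(w|Y=1)/\hat P(w|Y=0)\big)$. This covers naive Bayes, both hybrids of [1], and every other length normalization. We regard $\hat P$ as fixed, for example by fitting it on a separate part of the data.
- **Several regions.** Suppose that each document has a subject of bounded length, and a body that is exchangeable given the subject and label. Treat the pair (whole subject, one body word) as a word, with the two generative scores as its features. This gives the two-region hybrid with $d=2$. The vocabulary becomes very large, which our bounds permit.
- **Fully discriminative.** Indicator features, with $d=|\mathcal W|$, give all linear classifiers on word counts.

The quantities that we want to learn are

$$F_n(y,\theta,t)=P\big(Y=y,\ s_\theta(X_1,\ldots,X_n)>t\big).$$

The test error of $(\theta,t)$ at length $n$ is

$$P(Y=1)-F_n(1,\theta,t)+F_n(0,\theta,t). \tag{2}$$

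The training set consists of $m$ independent labeled documents of length $k$.

## 3 An Example

One might hope to fit the weights at length $k$ and then rescale them. This can fail under every normalization.

Let $\mathcal W=\{a,b\}$ and $n=100k$, with equally likely classes. In class 1, $\pi(a)=5/n$. In class 0, $\pi(a)=0$ with probability $0.9$, and otherwise $\pi(a)=1$.

At length $k$, the word $a$ appears in at most 5% of the documents of class 1. Every rule that counts $a$ in favor of class 1 therefore has error at least $1/2$. The rule that predicts 0 exactly when all words are $a$ has error at most $0.475$. So the best linear classifier at length $k$ counts $a$ in favor of class 0, as does naive Bayes with its population parameters.

At length $n$, every rule with that sign has error at least $0.45$, whatever its scale and threshold. Yet predicting 1 exactly when $a$ appears has error $(e^{-5}+0.1)/2<0.06$. A learner must anticipate how the whole distribution of the score changes with length.

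## 4 Theoretical Results

Throughout, $C$ denotes a positive absolute constant that may change between occurrences. The proofs for this section are in the Appendix.

**Theorem 1 (Sample Complexity)** *Let $0<\epsilon,\delta\le1/2$ and $n\ge k$. Suppose that*

$$k\ge C\epsilon^{-5}\sqrt n\qquad\text{and}\qquad m\ge\exp\big(C\epsilon^{-9}n/k\big)\,\big(d\log n+\log(1/\delta)\big).$$

*For every $\mathcal W$ and $g$ there is a randomized estimator $\hat F$, computed from $m$ labeled documents of length $k$, with the following property. For every $\mathcal D$, with probability at least $1-\delta$,*

$$|\hat F_{n'}(y,\theta,t)-F_{n'}(y,\theta,t)|\le\epsilon\qquad\text{for all }n'\le n,\ y\in\{0,1\},\ \theta\in\mathbb R^d,\ t\in\mathbb R.$$

*On this event, minimizing $\hat F_{n'}(0,\theta,t)-\hat F_{n'}(1,\theta,t)$ gives a classifier whose error at length $n'$ is within $4\epsilon$ of that of the best linear classifier.*

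Both the square root and the exponential are necessary.

**Theorem 2 (Lower Bound)** *Let $|\mathcal W|=d$ be even, let $g$ consist of indicator features, and let $n\ge25000k$. Put*

$$\eta=\begin{cases}0&\text{if }n\ge25000k^2,\\ 2^{-\lfloor n/(25000k)\rfloor}&\text{otherwise.}\end{cases}$$

*Consider any learner that receives $m$ labeled documents of length $k$ and outputs a classifier of any form. There is a law $\mathcal D$ under which some linear classifier has error below $0.02$ at length $n$, while the learner's expected error at that length is at least $1/2-m\eta/d$.*

On a vocabulary $\{a,b\}$, a single feature with $g(a)\ne g(b)$ already yields all linear classifiers. So the case $d=2$ of Theorem 2 also applies to the one-region hybrid with any such feature.

For fixed small $\epsilon$ and $\delta$, the two theorems give (1). If $m\ge(d\log k)^2$ and $k,m$ are large, Theorem 1 applies when $n$ is a small constant multiple of (1). When $n$ is a large constant multiple of (1), Theorem 2 makes the error close to $1/2$.

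With unlimited data, the result is a statement about what short documents determine.

**Theorem 3** *Suppose that $\mathcal D$ and $\mathcal D'$ induce the same law of $(Y,X_1,\ldots,X_k)$. Then for every $n$, every $f:\mathcal W\to\mathbb R$, and all $y$ and $t$,*

$$\Big|P_{\mathcal D}\Big(Y=y,\ \sum_{i=1}^nf(X_i)>t\Big)-P_{\mathcal D'}\Big(Y=y,\ \sum_{i=1}^nf(X_i)>t\Big)\Big|\le C\Big(\frac n{k^2}\Big)^{1/10}.$$

Since the bound does not depend on $\mathcal W$, it extends to infinite exchangeable sequences of real variables. One rounds the variables to finer and finer finite sets and passes to the limit in distribution.

These results depend on the linearity of the score. Having few classifiers to choose from is not enough.

**Proposition 4** *For every $k$ and $\epsilon>0$, there are a vocabulary and two laws with the following properties. They induce the same law of $(Y,X_1,\ldots,X_k)$. At length $k+1$, a certain classifier has error at most $\epsilon$ under the first law, and its negation has error at most $\epsilon$ under the second. Every learner trained at length $k$ has expected error at least $1/2$ at length $k+1$ under one of them, for any $m$.*

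## 5 Calibration Curves

An accuracy/coverage curve describes a classifier that may abstain. As noted in [1], improving the curve requires changing the order in which documents are ranked by confidence, and a length normalization does this. We can learn the best such change.

A *selective rule* assigns to each length $n'\le n$ a vector $\theta_{n'}$ and thresholds $t^-_{n'}\le t^+_{n'}$. It answers 1 if the score exceeds $t^+_{n'}$, answers 0 if the score is below $t^-_{n'}$, and abstains otherwise. Thresholding the confidence of naive Bayes, or of either hybrid, gives a rule of this form. Fix a known distribution of test lengths on $\{1,\ldots,n\}$. The *coverage* of a rule is the probability that it answers, and its *mistake rate* is the probability that it answers wrongly.

**Corollary 5** *Under the assumptions of Theorem 1, the following holds with probability at least $1-\delta$. For every $\gamma\in[0,1]$ attainable as a lower bound on coverage, the learner can select a rule with coverage at least $\gamma-8\epsilon$. Its mistake rate exceeds that of any rule with coverage at least $\gamma$ by at most $4\epsilon$.*

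**Proof:** At each length the mistake rate is $F_{n'}(0,\theta,t^+)+F_{n'}(1,-\theta,-t^-)$, and the coverage is a sum of four such terms. After averaging over lengths, they are estimated within $2\epsilon$ and $4\epsilon$, for all rules at once. Among the rules with estimated coverage at least $\gamma-4\epsilon$, select one with the smallest estimated mistake rate. □

For comparison, suppose that training and test lengths have the same distribution. For a test length $n'$, truncate the $M$ training documents that are long enough and minimize their empirical error. The VC bound gives expected excess error at most $\min\{1,C\sqrt{d/M}\}$. For a random test length, symmetry shows that $M$ stochastically dominates a uniform variable on $\{0,\ldots,m\}$. The overall excess error is therefore $O(\sqrt{d/m})$. So in this setting, separate parameters for every length cost only a constant factor in the usual bound.

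## 6 Discussion and Related Work

We have shown that, for exchangeable documents, the best dependence of a linear classifier on length can be learned out to the horizon (1).

Methods for recalibrating naive Bayes, such as [1, 21], are fitted and evaluated on the same distribution of lengths. Recent work on length-conditional abstention uses calibration data from each length range [6]. Wager et al. [19] analyze dropout as training on shortened documents under a Poisson topic model. They bound the error of that procedure under conditions on the topics, whereas we compete with the best linear classifier for every mixing law.

The closest results concern two-word vocabularies. Tian, Kong and Valiant [17] and Vinayak et al. [18] estimate a distribution of coin biases from $k$ tosses of each of $m$ coins. Their Wasserstein rates, $1/k$ and $1/\sqrt{k\log m}$, suggest (1) when equated with $1/\sqrt n$. Bogdanov et al. [3] show that symmetric laws on long bit strings that agree on $k$ coordinates nearly agree on almost $k^2$ coordinates. For larger vocabularies, Li et al. [10] recover the mixing law from documents whose required length grows with the dimension of the mixture.

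These results do not yield Theorem 1. A score can take arbitrarily many values on unrelated scales, and a word of probability $1/n$ can decide its sign. Proposition 4 shows that the full law of a longer document cannot be recovered. To our knowledge, Theorems 1 and 3 are the first bounds of this kind that are uniform over vocabularies, weights and mixing laws.

Several ideas in the proofs come from elsewhere.

- The approximation of $x^n$ by polynomials of degree about $\sqrt n$ is due to Newman and Rivlin [11]. Lemma 6 uses the classical $L^2$ formula for Müntz systems [4].
- Signed extrapolation over a logarithmic factor is familiar from the unseen species problem [12]. Moment sequences have been used to extrapolate accuracy in the number of classes [22].
- The exponential weights are those of the Bayesian bootstrap [15]. Lemma 7 is a discrete-time form of the Wiener–Hopf theory for completely monotone jumps, due to Rogers [13] and developed by Kwaśnicki [9]. We prove it directly.
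- Separating large summands from a nearly Gaussian remainder goes back to Kolmogorov [7]. The quadratic speedup for quantum mean estimation [8] suggested that a scale-free square-root bound might hold.
- The lower bounds use moment matching, as in [20], and polynomial secret sharing [16].

The results have limits. They concern sample size, and we report no experiments and give no efficient algorithm for large $d$. The upper and lower bounds match only at fixed accuracy, and our powers of $1/\epsilon$ are too large for practical use. Some assumption linking different lengths is unavoidable, but the signed coefficients of our estimator can amplify departures from exchangeability. It remains open whether the bound in Theorem 3 can be made exponentially small in $k^2/n$.

## 7 Appendix

Lemma 6 shows how to extrapolate any sequence of the form $\int_0^1jx^{j-1}\xi(x)\,dx$ with $\xi$ bounded. Probabilities concerning the maximum of $j$ samples have this form. Lemma 7 shows that tail probabilities of randomly weighted means have it too. Lemmas 8 and 9 reduce an ordinary sum to a few maxima and one weighted mean. Theorem 10 combines these facts for fixed parameters, and the results of Section 4 follow.

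**Lemma 6** *Let $N,\ell,D$ be positive integers with $2D\le\ell$. There are real numbers $c_1,\ldots,c_\ell$ such that*

$$\sum_j|c_j|\le36^D\qquad\text{and}\qquad\int_0^1\Big|Nx^{N-1}-\sum_{j=1}^\ell c_j\,jx^{j-1}\Big|\,dx\le2\exp\Big(-\frac{\ell D}{2N}\Big).$$

**Proof:** If $N\le\ell$, take $c_N=1$ and the other coefficients zero. Otherwise put $h=\lfloor\ell/(2D)\rfloor\ge\ell/(4D)$ and $\lambda_i=2hi$ for $1\le i\le D$. Then $\lambda_i\le\ell<N$. Let

$$B(s)=\prod_{i=1}^D\frac{s-\lambda_i}{s+\lambda_i}.$$

Since $B(N)B(-N)=1$, partial fractions define numbers $a_i$ by

$$\frac{B(N)B(s)}{s+N}=\frac1{s+N}-\sum_{i=1}^D\frac{a_i}{s+\lambda_i}. \tag{3}$$

In $L^2[0,1]$, the functions $e_s(x)=x^{(s-1)/2}$ satisfy $\langle e_s,e_{s'}\rangle=2/(s+s')$. Put $v=\sum_ia_ie_{\lambda_i}$. By (3),

$$\langle e_N-v,\ e_s\rangle=\frac{2B(N)B(s)}{s+N},$$

which vanishes at each $s=\lambda_i$. Hence $v$ is the orthogonal projection of $e_N$ onto the span of the $e_{\lambda_i}$. It follows that $\|v\|_2\le\|e_N\|_2=N^{-1/2}$ and $\|e_N-v\|_2^2=B(N)^2/N$. By Cauchy–Schwarz,

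$$\|Ne_N^2-Nv^2\|_1\le2B(N)\le2\exp\Big(-\frac2N\sum_i\lambda_i\Big)\le2\exp\Big(-\frac{\ell D}{2N}\Big).$$

Here $Ne_N^2=Nx^{N-1}$. Also $Nv^2=\sum_{j\le\ell}c_j\,jx^{j-1}$, where

$$c_j=\frac Nj\sum_{h(i+i')=j}a_ia_{i'}.$$

It remains to bound the coefficients. Taking the residue of (3) at $-\lambda_i$ gives

$$|a_i|=\frac{B(N)}{N-\lambda_i}\,\lambda_i\binom{D+i}i\binom Di\le\frac{\lambda_i}N\,2^{D+i}\binom Di.$$

When $j=(\lambda_i+\lambda_{i'})/2$, we have $\lambda_i\lambda_{i'}\le j^2\le jN$. Thus $\sum_j|c_j|\le\big(\sum_i2^{D+i}\binom Di\big)^2\le36^D$. □

For i.i.d. real variables $Z_1,Z_2,\ldots$ and independent standard exponential variables $E_1,E_2,\ldots$, define the *weighted mean*

$$M_j=\frac{\sum_{i\le j}E_iZ_i}{\sum_{i\le j}E_i}.$$

**Lemma 7** *Suppose that $Z_1$ takes finitely many values, and let $t\in\mathbb R$. There is a measurable function $\xi:[0,1]\to[0,1]$ such that*

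$$P(M_j>t)=\int_0^1jx^{j-1}\xi(x)\,dx\qquad\text{for all }j\ge1.$$

**Proof:** After subtracting $t$ from each $Z_i$, we may take $t=0$. Let $A$ be the set of nonzero values in the support of $Z_1$, and write $p_a=P(Z_1=a)$, also for $a=0$. Put $G_j=\sum_{i\le j}E_iZ_i$ and $\rho_j=P(G_j>0)$, and define

$$\psi(z)=p_0+\sum_{a\in A}\frac{p_az}{z-a}.$$

*A residue formula.* For imaginary $s$, partial fractions give

$$Ee^{sG_j}=\Big(p_0+\sum_{a\in A}\frac{p_a}{1-sa}\Big)^j=p_0^j+\sum_{a\in A}\sum_{r=1}^j\frac{b_{a,r}}{(1-sa)^r}.$$

The function $(1-sa)^{-r}$ is the transform of $a$ times a Gamma$(r)$ variable. By uniqueness of Fourier transforms, $P(G_j=0)=p_0^j$ and $\rho_j=\sum_{a>0}\sum_rb_{a,r}$. Now substitute $s=1/z$ in the rational identity and divide by $z$. Since $z^{r-1}/(z-a)^r$ has residue 1 at $a$,

$$\rho_j=\sum_{a>0}\operatorname{Res}_{z=a}\frac{\psi(z)^j}z.$$

Surround the points of $A$ by small circles $\gamma_a$ bounding disjoint discs that avoid the imaginary axis. For large $|\lambda|$, we have $|\psi/\lambda|<1$ on these circles. By the argument principle, $1-\psi/\lambda$ has exactly one zero $\zeta_a$ inside $\gamma_a$, matching its simple pole at $a$. Since $\psi(z)=p_aa/(z-a)+O(1)$ there,

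$$\zeta_a=a+p_aa/\lambda+O(|\lambda|^{-2}). \tag{4}$$

Summing the logarithmic series and integrating by parts, with principal logarithms, we obtain

$$\sum_{j\ge1}\frac{\rho_j}{j\lambda^j}=-\sum_{a>0}\frac1{2\pi i}\oint_{\gamma_a}\log\Big(1-\frac{\psi(z)}\lambda\Big)\frac{dz}z=\sum_{a>0}(\log\zeta_a-\log a). \tag{5}$$

*Continuation.* Let $\operatorname{Im}\lambda>0$. Since $\psi(\infty)=1$, the equation $\psi(z)=\lambda$ has $|A|$ finite roots, counted with multiplicity. None is real, because $\psi$ is real or infinite on the real axis. So no root crosses that axis as $\lambda$ varies. By the argument principle,

$$\Phi(\lambda)=\sum_{\psi(\zeta)=\lambda,\ \operatorname{Im}\zeta<0}\log\zeta\ -\ \sum_{a>0}\log a$$

is analytic on the upper half-plane. By its definition, $\operatorname{Im}\Phi\le0$.

For $\lambda=iy$ with $y$ large, (4) shows that the roots below the axis are exactly the $\zeta_a$ with $a>0$. By the identity theorem, $\Phi$ agrees with the series in (5) wherever $|\lambda|>1$ and $\operatorname{Im}\lambda>0$. In particular, $y\Phi(iy)$ stays bounded as $y\to\infty$. The Herglotz–Nevanlinna representation then gives a finite nonnegative measure $\mu_+$ on $\mathbb R$ with

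$$\Phi(\lambda)=\int\frac{d\mu_+(x)}{\lambda-x}.$$

*The density bound.* Apply the same argument to $-Z_i$ to obtain a nonnegative measure $\mu_-$. For $|\lambda|>1$ in the upper half-plane, the transform of $\mu_++\mu_-$ is

$$\sum_{j\ge1}\frac{1-p_0^j}{j\lambda^j}=\int_{p_0}^1\frac{dx}{\lambda-x}.$$

By uniqueness of Stieltjes transforms, $\mu_++\mu_-$ is Lebesgue measure on $[p_0,1]$. So $\mu_+$ is supported in $[0,1]$ and has a density $\xi$ between 0 and 1. Comparing coefficients of $\lambda^{-j}$ gives $\rho_j/j=\int_0^1x^{j-1}\xi(x)\,dx$. □

We next use two published inequalities. Write $W_1(U,V)$ for the least value of $E|U-V|$ over couplings, and let $Q(U,L)=\sup_xP(x\le U\le x+L)$.

- **Mean central limit theorem** [5]. If $U_i$ are independent and centered, with total variance $v>0$, then $W_1\big(\sum_iU_i,\mathcal N(0,v)\big)\le v^{-1}\sum_iE|U_i|^3$.
- **Kolmogorov–Rogozin inequality** [14]. If $Z_i$ are i.i.d. and $L>0$, then $Q\big(\sum_{i\le n}Z_i,L\big)\le C\big(n(1-Q(Z_1,L))\big)^{-1/2}$.

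**Lemma 8** *If the i.i.d. variables $Z_i$ lie in an interval of length $\Delta$, then for every $\nu\ge1$,*

$$W_1\Big(\sum_{i\le\nu}Z_i,\ \nu M_{2\nu-1}\Big)\le5\Delta.$$

**Proof:** Center the variables, so that $|Z_i|\le\Delta$. Let their variance be $\sigma^2$, which we may assume is positive. The ordinary sum is within $\Delta$ of $\mathcal N(0,\nu\sigma^2)$.

Put $J=2\nu-1$, $A_i=E_i/\sum_{r\le J}E_r$, and $V=\sum_{i\le J}A_i^2$. The moments of the uniform distribution on the simplex give

$$EV=\frac1\nu,\qquad\operatorname{Var}V=\frac{4(J-1)}{(J+1)^2(J+2)(J+3)}\le\nu^{-3},\qquad E\sum_iA_i^3=\frac6{(J+1)(J+2)}.$$

Given the weights, $\nu M_J$ is within $\nu\Delta\sum_iA_i^3/V$ of $\mathcal N(0,\nu^2\sigma^2V)$. Since $V\ge1/J$, this bound has mean at most $3\Delta$. The distance between the two normal laws is at most

$$\sigma\nu\,|\sqrt V-\nu^{-1/2}|\le\sigma\nu^{3/2}|V-1/\nu|,$$

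whose mean is at most $\sigma\le\Delta$. Adding the three bounds proves the lemma. □

We now describe an experiment that imitates a sum of $n$ word weights. Fix $\pi$, a function $f:\mathcal W\to\mathbb R$, and an integer $1\le K<n$. Draw an *anchor* $X_0$ from $\pi$. Give every other word an independent uniform tag $u\in[0,1]$, and order tagged words lexicographically by

$$\big(|f(w)-f(X_0)|,\ u\big).$$

Ties have probability zero. Let $\pi_0$ be the law of a tagged word. Given lengths $j_1,\ldots,j_{K+1}$, proceed as follows.

1. In stage $r\le K$, draw $j_r$ tagged words from $\pi_{r-1}$, and let $V_r$ be the largest. Let $\pi_r$ be $\pi_0$ conditioned on being below $V_r$.
2. In stage $K+1$, draw $j_{K+1}$ words from $\pi_K$, and let $M$ be the weighted mean of their $f$-values.
3. Output $T=\sum_{r\le K}f(V_r)+(n-K)M$.

The *ideal experiment* uses the lengths $N_r=n-r+1$ for $r\le K$, and $N_{K+1}=2(n-K)-1$. Write $S_n=\sum_{i=1}^nf(X_i)$ for a sum over independent words from $\pi$.

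**Lemma 9** *There is an absolute constant $C_1\ge1$ such that the ideal experiment satisfies*

$$\sup_t|P(T>t)-P(S_n>t)|\le C_1K^{-1/4}+K/n.$$

**Proof:** By the Markov property of order statistics, we may realize $V_1,\ldots,V_K$ as the $K$ largest of the tagged words $X_1,\ldots,X_n$. Given these and the anchor, the other $n-K$ words are independent with law $\pi_K$.

Put $p=K/(2n)$. Let $I$ be a shortest closed interval with $P(f(X_1)\in I)\ge1-p$, and let $L$ be its length. Let $\mathcal G$ be the event that $|f(V_K)-f(X_0)|\le L$. This event holds if $f(X_0)\in I$ and fewer than $K$ of the values $f(X_1),\ldots,f(X_n)$ lie outside $I$. By Chebyshev's inequality,

$$P(\mathcal G^c)\le p+2/K.$$

On $\mathcal G$, the $f$-values under $\pi_K$ lie in an interval of length $2L$. Apply Lemma 8 conditionally on $X_0,V_1,\ldots,V_K$, with $\nu=n-K$. This couples $T$ and $S_n$ so that

$$E\big[|T-S_n|\,1_{\mathcal G}\big]\le10L.$$

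If $L=0$, the lemma follows. Otherwise, minimality of $I$ gives $Q(f(X_1),L/2)\le1-p$. The Kolmogorov–Rogozin inequality then gives $Q(S_n,L/2)\le C/\sqrt K$. For $\beta\ge1$,

$$|P(T>t)-P(S_n>t)|\le P(\mathcal G^c)+\frac{10}\beta+P(|S_n-t|\le\beta L)\le p+\frac2K+\frac{10}\beta+\frac{C\beta}{\sqrt K}.$$

Take $\beta=K^{1/4}$. □

**Theorem 10 (Extrapolation With Fixed Parameters)** *Let $0<\epsilon\le1/2$ and $n>k\ge C\epsilon^{-5}\sqrt n$. For every $f:\mathcal W\to\mathbb R$ and $t\in\mathbb R$, there is a randomized function $H_{f,t}$ of $k$ words such that, for every distribution $\pi$ on $\mathcal W$,*

$$\big|E_\pi H_{f,t}(X_1,\ldots,X_k)-P_\pi(S_n>nt)\big|\le\epsilon.$$

*It is a linear combination of indicators. The coefficients depend only on $n$, $k$ and $\epsilon$, and their absolute values sum to at most $\Lambda=\exp(C\epsilon^{-9}n/k)$.*

**Proof outline:**

- Assign a separate block of the short document to each stage of the experiment.
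- In each stage, replace the ideal length by the signed combination of short lengths from Lemma 6.
- Sample from the conditioned laws by rejection. Whether a stage fails does not depend on the length used in that stage, so the signed coefficients do not amplify failures.

**Proof:** Set

$$K=\lceil(4C_1/\epsilon)^4\rceil,\qquad\kappa=\frac\epsilon{8(K+1)},\qquad\ell=\Big\lfloor\frac{k-1}{2(K+1)}\Big\rfloor,\qquad D=\Big\lceil\frac{4n}\ell\log\frac2\kappa\Big\rceil.$$

The hypothesis implies $n>k\ge C^2\epsilon^{-10}$. If its constant is large enough, then

$$\ell\ge\frac k{4(K+1)},\qquad D\le\frac{5n}\ell\log\frac2\kappa\le\frac\ell2,\qquad\frac{3K^2}n\le\frac\epsilon2.$$

Every ideal length $N_r$ is at most $2n$. Lemma 6 therefore supplies coefficients $c^{(r)}_1,\ldots,c^{(r)}_\ell$ for $N_r$, with $L^1$ error at most $\kappa$.

*The estimator.* Use one word of the document as the anchor. From the others form $K+1$ disjoint blocks of $2\ell$ tagged words. For $\mathbf j\in\{1,\ldots,\ell\}^{K+1}$, run the experiment on these blocks as follows. In stage $r$, discard the words of block $r$ that are not below $V_{r-1}$, discarding nothing when $r=1$. If fewer than $\ell$ words remain, declare failure. Otherwise use the first $j_r$ remaining words.

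Let $h_{\mathbf j}$ be the indicator that no stage fails and $T>nt$. Define

$$H_{f,t}=\sum_{\mathbf j}\Big(\prod_{r=1}^{K+1}c^{(r)}_{j_r}\Big)h_{\mathbf j}. \tag{6}$$

The absolute values of the coefficients sum to at most

$$36^{D(K+1)}\le\exp\big(CK^2\log(2/\kappa)\,n/k\big)\le\exp(C\epsilon^{-9}n/k).$$

*Its expectation.* Condition on the anchor and on $V_1,\ldots,V_{r-1}$. Let $q_{r-1}$ be the $\pi_0$-probability of not being below $V_{r-1}$, with $q_0=0$. Stage $r$ succeeds with probability

$$\alpha_r=P\big(\mathrm{Bin}(2\ell,q_{r-1})\le\ell\big)\ge1-2q_{r-1}.$$

This does not depend on $j_r$. Given success, the words used are independent with law $\pi_{r-1}$.

For $r\le K$, let $U(v)$ be the $\pi_{r-1}$-probability of being below $v$. Under $\pi_{r-1}$, the variable $U$ is uniform on $[0,1]$. The maximum of $j$ draws has density $jU^{j-1}$ with respect to $\pi_{r-1}$. So summing over $j_r$ with coefficients $c^{(r)}_{j_r}$ gives the ideal transition law of $V_r$, plus a signed measure of total variation norm at most $\kappa$.

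In the last stage, the event $T>nt$ says that the weighted mean exceeds a threshold determined by $V_1,\ldots,V_K$. Apply Lemma 7 to the law of $f$ under $\pi_K$. Summing over $j_{K+1}$ then gives the ideal conditional probability, plus an error of at most $\kappa$.

Thus $E_\pi H_{f,t}$ is an iterated integral with $K+1$ factors. Each is $\alpha_r\in[0,1]$ times the sum of an ideal term of norm at most 1 and an error of norm at most $\kappa$. Expanding the product gives

$$\Big|E_\pi H_{f,t}-E_{\rm ideal}\Big[1\{T>nt\}\prod_r\alpha_r\Big]\Big|\le(1+\kappa)^{K+1}-1\le\frac\epsilon4.$$

In the ideal experiment, $V_r$ is the $r$th largest of $n$ draws, so $Eq_r=r/(n+1)$. Hence

$$E_{\rm ideal}\Big[1-\prod_r\alpha_r\Big]\le\sum_{r=1}^K\frac{2r}{n+1}\le\frac{2K^2}n.$$

With Lemma 9, the total error is at most $\epsilon/4+2K^2/n+\epsilon/4+K/n\le\epsilon$. □

**Proof of Theorem 3:** The claim is immediate if $n\le k$. Otherwise put $\epsilon=(C\sqrt n/k)^{1/5}$, with the constant from the hypothesis of Theorem 10. We may assume $\epsilon\le1/2$, since otherwise the bound is trivial. Conditioning on $(Y,\pi)$ shows that each of the two probabilities is within $\epsilon$ of $E[1\{Y=y\}H_{f,t/n}]$. This expectation depends only on the law of $(Y,X_1,\ldots,X_k)$. □

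**Proof of Theorem 1:** Fix a label $y$ and a length $n'\le n$, and put $f_\theta=\theta^Tg$. If $n'>k$, take $H_{f_\theta,t}$ from Theorem 10, with target length $n'$ and accuracy $\epsilon/2$. If $n'\le k$, let it be the indicator that the score of the first $n'$ words exceeds $t$. Draw the tags and exponential variables once for each training document, and use them for all $\theta$ and $t$. Define

$$\hat F_{n'}(y,\theta,t)=\frac1m\sum_{i=1}^m1\{y^{(i)}=y\}\,H_{f_\theta,t}(x^{(i)}).$$

Its bias is at most $\epsilon/2$. In both cases the absolute coefficient sum is at most $\Lambda=\exp(C\epsilon^{-9}n/k)$.

To bound its fluctuations, fix $\mathbf j$ in (6) and count the patterns that $h_{\mathbf j}$ takes on $m$ documents as $(\theta,t)$ varies. Recall that $N\ge d$ linear forms on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom Ni\le(2eN/d)^d$ sign patterns, zeros included.

Given their tags, the order of two words $w,w'$ is determined by the signs of

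$$f_\theta(w)-f_\theta(w')\qquad\text{and}\qquad f_\theta(w)+f_\theta(w')-2f_\theta(X_0).$$

So at most $mk^2$ linear forms in $\theta$ determine all the selections and failures. Once their signs are fixed, the final test on each document is one linear inequality in $(\theta,t)$. The number of patterns is therefore at most $(2emk^2/d)^{2d+1}$. The same bound holds when $n'\le k$.

Apply symmetrization and the finite-class maximal inequality to each $\mathbf j$, and sum with the absolute values of the coefficients. This gives

$$E\sup_{\theta,t}|\hat F_{n'}-E\hat F_{n'}|\le C\Lambda\sqrt{\frac{d\log(2emk^2/d)}m}.$$

Changing one document, together with its auxiliary randomness, changes the supremum by at most $2\Lambda/m$. Apply McDiarmid's inequality and take a union bound over the $2n$ pairs $(y,n')$. With probability at least $1-\delta$, all the suprema are at most

$$C\Lambda\sqrt{\frac{d\log(2emk^2/d)+\log(2n/\delta)}m}.$$

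This is at most $\epsilon/2$ once $m\ge(C\Lambda/\epsilon)^3\big(d\log n+\log(1/\delta)\big)$. The hypothesis on $m$ implies this when its constant is large enough. The statement about classification follows from (2). □

**Proof of Theorem 2:** Let $L=\min\{k,\lfloor n/(25000k)\rfloor\}\ge1$. For integers $|j|\le L$, put

$$p_j=\frac{5(1+400j^2)}n,\qquad\omega_j=\frac{\binom{2L}{L+j}}{\binom{2L}L\,(1+400j^2)}.$$

The largest of the $p_j$ satisfies $p_L\le2005L^2/n\le L/(12k)<1$. Also $\omega_0=1$ and $\sum_{j\ne0}\omega_j<0.01$.

Let $\Omega=\sum_{j\text{ even}}\omega_j$. Let $\mu_1$ assign mass $\omega_j/\Omega$ to $p_j$ for each even $j$. Let $\mu_0$ do the same for each odd $j$, and put its remaining mass at 0. Then

$$\mu_1(\{5/n\})\ge0.99,\qquad\mu_0(\{0\})\ge0.99.$$

For $1\le r\le L$, the difference between their $r$th moments is proportional to

$$\sum_{j=-L}^L(-1)^j\binom{2L}{L+j}(1+400j^2)^{r-1}.$$

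This vanishes, because it is a finite difference of order $2L$ of a polynomial of smaller degree.

Let $P_u$ be the law of $k$ words from $\{a,b\}$ when $\pi(a)=p$ is drawn from $\mu_u$. Given $p$, the probability of each word sequence is a polynomial in $p$. Summed over all sequences, the absolute values of the coefficients of $p^r$ equal $2^r\binom kr$. Consequently $P_0=P_1$ if $L=k$, and in general

$$\mathrm{TV}(P_0,P_1)\le\sum_{r>L}\binom kr(2p_L)^r\le\sum_{r>L}\Big(\frac{2ekp_L}r\Big)^r\le2^{-L}.$$

In either case $\mathrm{TV}(P_0,P_1)\le\eta$.

Now split the vocabulary into $d/2$ pairs $\{a_i,b_i\}$. For $\sigma\in\{0,1\}^{d/2}$, define $\mathcal D_\sigma$ as follows. Choose a pair $i$ and a bit $u$ uniformly, and draw $p$ from $\mu_u$. Set $\pi(a_i)=p$, $\pi(b_i)=1-p$ and $Y=u\oplus\sigma_i$.

At length $n$, guessing $u=1$ exactly when $a_i$ appears has error at most $0.01+e^{-5}/2<0.02$. The corresponding prediction of $Y$ is linear. It gives $a_i$ the weight $(-1)^{\sigma_i}n$, gives $b_i$ the weight $-(-1)^{\sigma_i}$, and uses threshold zero.

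Suppose that $\sigma$ and $\sigma'$ differ only at $i$. Their training sets are within $2m\eta/d$ in total variation. On test documents from pair $i$, the errors of any fixed classifier under the two laws sum to 1. So the learner's expected error on that pair, averaged over the two laws, is at least $1/2-m\eta/d$. Averaging over $i$ and $\sigma$ shows that some $\mathcal D_\sigma$ has the required property. □

**Proof of Proposition 4:** Choose a prime $q>\max\{k,k^2/\epsilon\}$, and let $\mathcal W=\mathbb F_q^2$. Make the labels equally likely, and let $\pi$ be uniform on the graph of a random polynomial. Under the first law, the polynomial is uniform among those of degree less than $k$ when $Y=1$, and among those of degree at most $k$ when $Y=0$. The second law exchanges the labels.

In both classes, the values at any $k$ distinct points are independent and uniform. So the first $k$ words are independent of the label, and the two laws agree at length $k$.

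At length $k+1$, predict 1 exactly when the words lie on the graph of a polynomial of degree less than $k$. Under the first law, this errs only if $Y=0$ and either two first coordinates coincide or the coefficient of degree $k$ vanishes. Its error is at most

$$\frac{\binom{k+1}2+1}{2q}\le\frac{k^2}q\le\epsilon.$$

Its negation has the same error under the second law. Finally, a learner's output has the same distribution under both laws, and the two errors of any classifier sum to 1. So one of the two expected errors is at least $1/2$. □
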